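# Exact Minimax Widths of Nonparametric Confidence Envelopes for Band-Limited Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csáji and Horváth recently studied the consistency of simultaneous confidence bands for band-limited regression functions satisfying $f_*^2\le\varrho h_*$, where $h_*$ is the input density. We determine how narrow such bands can be, including the constants. Suppose that the frequency band, $\varrho$, and a bound $\sigma^2$ on the noise variance are known. We construct a band with finite-sample coverage which does not use $h_*$, and whose maximal half-width is at most $(1+o(1))(\mathcal C_4\varrho\sigma^2\ln n/n)^{1/4}$ for every dataset. Here $\mathcal C_4$ is the best constant in the inequality $\|g\|_\infty^4\le\mathcal C_4\|g\|_4^4$ for band-limited $g$. We exhibit an input density for which this constant cannot be lowered, even if the density is known and the noise is Gaussian. For positive continuous densities with power-law tails, the same band attains a smaller exact minimax constant, determined by the $\mathcal L^2$ analogue $\mathcal C_2$. Without noise, the minimax half-width in the worst case over densities is asymptotic to $(\mathcal C_2\varrho\ln n/n)^{1/2}$. We also show that the shrinking ellipsoids assumed in the earlier noisy consistency theorem cannot come from a method that is valid for all band-limited functions and all noise levels.

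## I. Introduction

Regression asks for the conditional mean of an output given an input, and an estimate of this function is of limited use unless its error can be certified. A *simultaneous confidence band* gives such a certificate at all inputs at once. Once its coverage is guaranteed, its value depends on its *width*.

For band-limited functions, bands with nonasymptotic coverage were developed by Csáji and Horváth [2]–[4]. Their recent paper [1] works on all of $\mathbb R^d$ under the condition $f_*^2\le\varrho h_*$, which ties the regression function to the input density. It establishes strong uniform consistency of the *Minimum-Norm Confidence Envelope* (MiNCE) for known $h_*$, assuming in the noisy case that certain confidence ellipsoids shrink. Convergence rates and unknown input densities are left open there, and we know of no published lower bound for this model.

Exact minimax constants in the uniform norm go back to Korostelev [5] and Donoho [6] for Hölder classes; see [7] for analytic functions. Bertin [8] and Gaïffas [9] extended the Hölder results to random inputs. The closest work is [9], which also gives an asymptotically valid band that adapts to an unknown input density. These random-design results assume Gaussian noise and a regular density, bounded away from zero on a compact interval. In the model of [1] the density cannot be bounded away from zero, and the width is decided where it is small.

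In this paper we find the optimal width in that model, for known frequency band, $\varrho$, and variance bound $\sigma^2$. We call the maximal half-width of a band its *radius*. The contributions are the following:

1. *Exact Constant with Noise*: One band, valid for every input density and every centered noise of variance at most $\sigma^2$, has radius at most $(1+o(1))(\mathcal C_4\varrho\sigma^2\ln n/n)^{1/4}$. For one fixed density and Gaussian noise, no band has a smaller constant (Theorems 3–5).
2. *Exact Adaptation to Power-Law Tails*: If $h_*$ is positive, continuous, and asymptotic to a multiple of $|x|^{-q}$, the optimal constant under Gaussian noise has $(d/q)\,\mathcal C_2$ in place of $\mathcal C_4$. The same band attains it (Theorem 6).
3. *Exact Constant without Noise*: In the worst case over densities, the optimal radius is asymptotic to $(\mathcal C_2\varrho\ln n/n)^{1/2}$ (Theorems 1 and 2). The basic MiNCE band has radius of order at least $n^{-1/4}$ with probability bounded away from zero.
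4. *An Obstruction for Ellipsoids*: Ellipsoids that are valid for all band-limited functions and all Gaussian noise levels cannot satisfy the shrinkage assumption of [1] (Proposition 1).

Combining an extremal problem with multiple testing, and proving lower bounds with random signs, are ideas of [5], [6]. Regions defined by local residual tests appear in [10], [11]. We handle finite variance with Catoni's device [12], and Proposition 1 adapts an argument of Barber [13]. The new elements are the use of input counts in the tests, the resulting $\mathcal L^4$ extremal problem, and the least favorable densities.

## II. Band-Limited Functions and Point Evaluation

### A. Paley–Wiener Spaces

Let $\mathcal H$ be the space of real functions in $\mathcal L^2(\mathbb R^d)$ whose Fourier transform is supported in $\Omega\doteq\prod_{j}[-\eta_j,\eta_j]$, and let $k$ be its reproducing kernel. Every $g\in\mathcal H$ is continuous and vanishes at infinity. With $\bar\eta\doteq\sum_j\eta_j$, Bernstein's inequality gives

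$$|g(x)-g(x')|\le\bar\eta\,\|g\|_\infty\|x-x'\|_\infty. \tag{1}$$

We write $\operatorname{sinc}t\doteq\sin(t)/t$, and $|x|$ for the Euclidean norm.

### B. Nikolskii Constants

For $p\in\{2,4\}$, define

$$\mathcal C_p\doteq\sup\big\{\|g\|_\infty^p/\|g\|_p^p:\ 0\ne g\in\mathcal H\big\}.$$

The reproducing property gives $\mathcal C_2=k(0,0)=\pi^{-d}\prod_j\eta_j$.

Let $\mathscr C_4$ be the value of $\mathcal C_4$ for $d=1$ and $\eta_1=\pi$. Applying the univariate inequality in each variable, and testing on products, shows that $\mathcal C_4=\mathscr C_4^{\,d}\,\mathcal C_2$. The constant $\mathscr C_4$ is studied in [14], [15]. It satisfies $3/2\le\mathscr C_4\le23/12$, by testing on $\operatorname{sinc}(\pi x)$ and by [14, Theorem 2.2]. Our proofs use only the definition of $\mathcal C_4$.

### C. Cells and Windows

For sample size $n\ge3$, put

$$R\doteq\lceil\ln\ln n\rceil,\qquad\delta\doteq R^{-(d+1)},\qquad m\doteq(2R/\delta)^d.$$

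A *cell* is a cube $Q=\delta(j+[0,1)^d)$ with $j\in\mathbb Z^d$. A *window* is a cube $V$ of side $2R$ that is a union of cells. Each window has $m$ cells, and each cell lies in $m$ windows. Note that $m$ grows like a power of $\ln\ln n$.

The inequalities defining $\mathcal C_p$ hold, asymptotically, within a single window.

**Lemma 1.** *There are numbers $\epsilon_R\to0$, depending only on $R$ and $\Omega$, with the following property. Let $u\in\mathcal H$ and $|u(x_0)|=\|u\|_\infty=w$. Let $V$ be a window centered at a vertex of the cell containing $x_0$, and put $u_Q\doteq\inf_Q|u|$. Then*

$$\sum_{Q\subset V}\delta^du_Q^p\ \ge\ (1-\epsilon_R)\,w^p/\mathcal C_p,\qquad p\in\{2,4\}.$$

The proof is given in Appendix A.

## III. Nonparametric Confidence Bands

### A. Data Generation and Main Assumptions

We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\in[n]\doteq\{1,\dots,n\}$.

**A1.** *The pairs $(x_i,y_i)$ are i.i.d., and the inputs have a density $h_*$.*

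**A2.** *Almost surely, $\mathbb E[\varepsilon_i\mid x_i]=0$ and $\mathbb E[\varepsilon_i^2\mid x_i]\le\sigma^2$.*

**A3.** *$f_*\in\mathcal F(h_*)$, where $\mathcal F(h)\doteq\{f\in\mathcal H:f^2\le\varrho h\text{ a.e.}\}$.*

The set $\Omega$ and the positive constants $\varrho$, $\sigma$ are known. Unlike [1], our constructions do not require $h_*$ to be known or positive. Our lower bounds hold with known, positive, continuous densities, so they also apply in the setting of [1].

We write $\mu(A)\doteq\int_Ah_*$, and $N_A$ for the number of inputs in $A$. By A3,

$$\int_Af_*^2\le\varrho\,\mu(A),\qquad\|f_*\|_2^2\le\varrho,\qquad\|f_*\|_\infty^2\le\mathcal C_2\varrho. \tag{2}$$

### B. Objectives: Coverage and Minimax Radius

A band $B_n=(L_n,U_n)$ *covers* $f$ if $L_n\le f\le U_n$ on $\mathbb R^d$. Its *reliability* $\nu(B_n)$ is the probability that it covers $f_*$, and its *radius* is

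$$\operatorname{rad}(B_n)\doteq\tfrac12\sup_x\,(U_n(x)-L_n(x)).$$

For a density $h$, and i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of the inputs, let

$$\Pi_n(h,w)\doteq\sup_{B_n}\ \inf_{f\in\mathcal F(h)}\ \mathbb P\big(B_n\text{ covers }f,\ \operatorname{rad}(B_n)\le w\big).$$

The supremum is over all measurable, possibly randomized bands, which may depend on $h$. For a risk $\alpha\in(0,1)$, the *minimax radius* is

$$W_n(h)\doteq\inf\{w:\Pi_n(h,w)\ge1-\alpha\}.$$

The noise-free analogues are denoted by $\Pi_n^0$ and $W_n^0$. All asymptotic statements refer to $n\to\infty$, and the $o(\cdot)$ terms never depend on the data.

### C. Overview of the Construction

As in [1], we define a convex region $\mathcal D\subseteq\mathcal H$ and report its *envelope*, $L_n(x)\doteq\inf_{g\in\mathcal D}g(x)$ and $U_n(x)\doteq\sup_{g\in\mathcal D}g(x)$. Both are set to zero if $\mathcal D$ is empty. Otherwise, the radius is the supremum of $\|u\|_\infty$ over the half-differences $u=(g_1-g_2)/2$ with $g_1,g_2\in\mathcal D$.

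Instead of estimating the global norm of $f_*$, we use local constraints. By (2), a set containing few inputs carries little energy of $f_*$. In a set containing many inputs, we can test the residuals.

The fourth power has a simple source. The half-difference $u$ of two members of $\mathcal F(h_*)$ satisfies $u^2\le\varrho h_*$. Hence the information for telling them apart, $n\sigma^{-2}\int u^2h_*$, is at least $n\|u\|_4^4/(\varrho\sigma^2)$. This is nearly an equality when the density has the local shape of $u^2/\varrho$.

## IV. Outputs without Measurement Noise

### A. Confidence Region and Its Radius

Let $E_V$ be the union of those cells of window $V$ that contain no input, and let $\gamma_n^0\doteq\ln(2^mmn/\alpha)$. Let $B_n^0$ be the envelope of

$$\mathcal D_n^0\doteq\Big\{g\in\mathcal H:\ \|g\|_2^2\le\varrho,\quad\forall i:\ g(x_i)=y_i,\quad\forall V:\ \int_{E_V}g^2\le\frac{\varrho\gamma_n^0}n\Big\}.$$

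**Theorem 1.** *Assume A1, A3 and $y_i=f_*(x_i)$. Then $\nu(B_n^0)\ge1-\alpha$ for all $n\ge3$. Moreover, for every dataset,*

$$\operatorname{rad}(B_n^0)\le(1+o(1))\,w_n^0,\qquad w_n^0\doteq\Big(\mathcal C_2\,\varrho\,\frac{\ln n}n\Big)^{1/2}.$$

*Proof.* By (2), $f_*\notin\mathcal D_n^0$ only if some union of cells within a window has mass above $\gamma_n^0/n$ and contains no input. Since $\sum_V\mu(V)=m$ and $\gamma_n^0\ge1$, at most $mn$ windows have such mass. Each contains $2^m$ unions of cells, and a union of such mass is empty with probability at most $e^{-\gamma_n^0}$. The union bound gives the coverage.

Now let $u$ be a half-difference of two members of $\mathcal D_n^0$, and apply Lemma 1. As $u$ vanishes at the inputs, $u_Q=0$ on nonempty cells. Thus

$$(1-\epsilon_R)\|u\|_\infty^2/\mathcal C_2\le\int_{E_V}u^2\le\varrho\gamma_n^0/n,$$

and $\gamma_n^0\sim\ln n$. ∎

### B. Lower Bound

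**Theorem 2.** *For every $\theta\in(0,1)$ there are positive continuous densities $h_n$ such that $\Pi_n^0(h_n,\theta w_n^0)\to0$.*

The proof is given in Appendix B. It has to exclude methods that detect an unvisited peak of $f_*$ from its exactly observed tails.

**Remark 1.** The MiNCE band of [1, Section IV] has half-width

$$\big((k(x,x)-k_x^{\mathrm T}K^{-1}k_x)(\kappa_n-\hat\kappa_n)\big)^{1/2}$$

at $x$. Here $K$ is the Gram matrix, $k_x=(k(x,x_i))_i$, $\hat\kappa_n\le\|f_*\|_2^2$, and

$$\kappa_n=\frac1n\sum_i\frac{y_i^2}{h_*(x_i)}+\varrho\sqrt{\frac{\ln(1/\alpha)}{2n}}.$$

The first factor tends to $\mathcal C_2$ as $|x|\to\infty$. By Hoeffding's inequality, the second is at least $\varrho\sqrt{\ln(1/\alpha)/(8n)}$ with probability at least $1-\alpha^{1/4}$. On that event the radius of this band, taken without further intersections, is of order at least $n^{-1/4}$.

## V. Outputs with Measurement Noise

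### A. Limits of Confidence Ellipsoids

The noisy consistency theorem of [1] starts from an ellipsoid $\mathcal E$ that contains $z_*\doteq(f_*(x_1),\dots,f_*(x_{n_0}))^{\mathrm T}$ with probability at least $1-\beta$, where $1\le n_0\le n$. Assumption A5 of [1] requires, in particular, that $\operatorname{diam}\mathcal E\to0$ almost surely. The diameter is measured in the norm $(z^{\mathrm T}K_{n_0}^{-1}z)^{1/2}$, where $K_{n_0}$ is the Gram matrix of the first $n_0$ inputs.

**Proposition 1.** *Fix $h_*$, $n$, $n_0$ and $\beta\in(0,1)$, and consider i.i.d. centered Gaussian noise independent of the inputs. Suppose that a data-dependent set $\mathcal E\subseteq\mathbb R^{n_0}$ contains $z_*$ with probability at least $1-\beta$, for every $f_*\in\mathcal H$ (A3 is not imposed) and every positive noise variance. Then, for every $f_*\in\mathcal H$, every noise variance $\sigma^2>0$ and every $t\in(0,1)$,*

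$$\mathbb P\big(\operatorname{diam}\mathcal E\le t\sigma/\sqrt{\mathcal C_2}\,\big)\le\beta/(1-t).$$

The proof is given in Appendix C. For $t<1-\beta$ the bound is below one and does not depend on $n$ or $n_0$, so such sets cannot shrink.

The conditions listed in [1, Remark 3] for Kernel Gradient Perturbation ellipsoids involve neither A3 nor the noise level. No ellipsoid that is valid under those conditions alone can therefore satisfy [1, A5]. This does not contradict the consistency theorem of [1], which assumes A5, but it calls for a different construction.

### B. Confidence Region and Coverage

Put $\ell_n\doteq\ln(2n/\alpha)$ and $\zeta\doteq\bar\eta\sqrt{\mathcal C_2\varrho}$. For each cell, define

$$b_Q\doteq\sqrt{\frac{\varrho}{n\delta^d}}\,\Big(\sqrt{N_Q}+\sqrt{2\ell_n}\Big),\qquad v_Q\doteq\sigma^2+(b_Q+\zeta\delta)^2.$$

These will bound the root mean square of $f_*$ and the second moment of the outputs on $Q$.

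Following [12], let $\psi(s)\doteq\operatorname{sign}(s)\ln(1+|s|+s^2/2)$. This function is odd, and $e^{\psi(s)}\le1+s+s^2/2$ for all real $s$. With

$$\Lambda\doteq\{0\}\cup\{\pm2^{j/R}:j\in\mathbb Z,\ |j|\le R\log_2n\},$$

define the residual statistic

$$Z_Q(g)\doteq\max_{\lambda\in\Lambda}\sum_{i:\,x_i\in Q}\Big(\psi(\lambda y_i)-\lambda g(x_i)-\frac{\lambda^2v_Q}2\Big).$$

It is nonnegative and convex in $g$.

We divide the risk among the nonempty windows according to their *ranks*, $r_V\doteq\#\{V':N_{V'}\ge N_V\}$. Since $\sum_VN_V=mn$, and the $j$th most populated window has rank at least $j$,

$$r_V\le\frac{mn}{N_V},\qquad\sum_{V:\,N_V\ge1}\frac1{r_V}\le1+\ln(mn). \tag{3}$$

Finally, put

$$\gamma_n\doteq m\ln|\Lambda|+\ln\frac{2(1+\ln(mn))}\alpha=o(\ln n).$$

Let $\mathcal D_n$ be the convex set of those $g\in\mathcal H$ with $\|g\|_2^2\le\varrho$ that satisfy

$$\int_Qg^2\le\delta^db_Q^2\qquad\text{for all cells }Q, \tag{4}$$

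$$\sum_{Q\subset V}Z_Q(g)\le\ln r_V+\gamma_n\qquad\text{for all nonempty windows }V. \tag{5}$$

From now on, $B_n$ denotes the envelope of $\mathcal D_n$.

**Theorem 3.** *Under A1–A3, $\nu(B_n)\ge\mathbb P(f_*\in\mathcal D_n)\ge1-\alpha$ for all $n\ge3$.*

*Proof.* A binomial variable $N$ with mean $s$ satisfies $N>s-\sqrt{2s\ell_n}$, and hence $\sqrt s\le\sqrt N+\sqrt{2\ell_n}$, with probability at least $1-e^{-\ell_n}$. The latter inequality is automatic if $s\le1$, and at most $n$ cells have $n\mu(Q)>1$. So, with probability at least $1-\alpha/2$, we have $\varrho\mu(Q)\le\delta^db_Q^2$ for all cells.

Condition on inputs with this property. By (2), $f_*$ satisfies (4). By (1) and (2), $\sup_Q|f_*|\le b_Q+\zeta\delta$. Therefore, for $x_i\in Q$,

$$\mathbb E\big[e^{\psi(\lambda y_i)}\mid x_i\big]\le1+\lambda f_*(x_i)+\lambda^2v_Q/2\le e^{\lambda f_*(x_i)+\lambda^2v_Q/2}.$$

Thus the variables $e^{Z_Q(f_*)}$ have conditional means at most $|\Lambda|$, and they are conditionally independent. By Markov's inequality, (5) fails for a given $V$ with conditional probability at most $|\Lambda|^me^{-\gamma_n}/r_V$. By (3), these probabilities sum to at most $\alpha/2$. ∎

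### C. Radius of the Band

The key step is a deterministic lemma, proved in Appendix D.

**Lemma 2.** *Fix $c>0$ and let $w=c(\ln n/n)^{1/4}$. For all large $n$ and every dataset with $\operatorname{rad}(B_n)>w$, there is a window $V$ such that*

$$N_V\ge n^{1/2-o(1)},\qquad\max_{Q\subset V}b_Q\ge(1-o(1))w,$$

*and, with $\underline b\doteq\min\{w,\min_{Q\subset V}b_Q\}$,*

$$\frac{nw^2}{\varrho\sigma^2}\,\max\Big\{\frac{w^2}{\mathcal C_4},\,\frac{\underline b^2}{\mathcal C_2}\Big\}\le2\ln r_V+o(\ln n). \tag{6}$$

**Theorem 4.** *For every dataset,*

$$\operatorname{rad}(B_n)\le(1+o(1))\,w_n,\qquad w_n\doteq\Big(\mathcal C_4\,\varrho\,\sigma^2\,\frac{\ln n}n\Big)^{1/4}.$$

*Proof.* Fix $\theta>1$ and apply Lemma 2 with $w=\theta w_n$. The left side of (6) is at least $\theta^4\ln n$. By (3), $r_V\le n^{1/2+o(1)}$, so the right side is at most $(1+o(1))\ln n$. Hence, for large $n$, no dataset has $\operatorname{rad}(B_n)>\theta w_n$. ∎

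### D. Lower Bound

We bound the probability of recovering the signs of many peaks. The peaks necessarily overlap, as band-limited functions cannot have compact support.

**Lemma 3.** *Let $g_1,\dots,g_M\in\mathcal H$, $t_1,\dots,t_M\in\mathbb R^d$, $w>0$ and a density $h$ be given, all possibly depending on $n$. Put $F\doteq\sum_j|g_j|$. Assume that $M\to\infty$, $\|F\|_\infty=O(1)$, and*

1. *$F^2\le\varrho h$;*
2. *$2g_j(t_j)-F(t_j)>w$ for all $j$;*
3. *$\displaystyle\limsup_{n\to\infty}\frac{n\int F^2h}{2\sigma^2M\ln M}<1$.*

*Then $\Pi_n(h,w)\to0$.*

The proof is given in Appendix E. We apply the lemma to a density built from squares of near-extremal functions for $\mathcal C_4$.

**Theorem 5.** *There is a positive continuous density $h^\circ$, depending only on $\Omega$ and $\varrho$, such that $\Pi_n(h^\circ,\theta w_n)\to0$ for every $\theta\in(0,1)$.*

The proof is given in Appendix F. Thus a band whose radius is at most $\theta w_n$ has worst-case reliability tending to zero.

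### E. Inputs with Power-Law Tails

Suppose that

$$h_*\text{ is positive and continuous,}\qquad\lim_{|x|\to\infty}|x|^qh_*(x)=c_*\in(0,\infty), \tag{7}$$

for some $q>d$. This includes the spherical Student $t$ densities. Put

$$\tilde w_n\doteq\Big(\frac dq\,\mathcal C_2\,\varrho\,\sigma^2\,\frac{\ln n}n\Big)^{1/4}.$$

**Theorem 6.** *Assume A1 and (7).*

*(a) For every $\theta>1$, with probability $1-O(n^{-2})$ the inputs are such that $\operatorname{rad}(B_n)\le\theta\tilde w_n$, whatever the outputs are.*

*(b) For every $\theta\in(0,1)$, we have $\Pi_n(h_*,\theta\tilde w_n)\to0$.*

The proof is given in Appendix G. For the univariate Cauchy inputs in the experiments of [1], $\tilde w_n=(\eta_1\varrho\sigma^2\ln n/(2\pi n))^{1/4}$. In general, $(w_n/\tilde w_n)^4=\mathscr C_4^{\,d}\,q/d\ge(3/2)^d$, so no power-law tail approaches the worst case.

Combining Theorems 1–6, with risk $\alpha/2$ for the last claim, we obtain:

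**Corollary 1.** *For every fixed $\alpha\in(0,1)$, with suprema over all densities,*

$$\sup_hW_n^0(h)\sim w_n^0,\qquad\sup_hW_n(h)\sim W_n(h^\circ)\sim w_n.$$

*If $h_*$ satisfies (7), then $W_n(h_*)\sim\tilde w_n$.*

### F. Strong Uniform Consistency

Let $n_j\doteq\lceil e^{\sqrt j}\rceil$ for $j\ge1$. For $n_j\le n<n_{j+1}$, let $(\bar L_n,\bar U_n)$ be the band $B_{n_j}$ built from the first $n_j$ observations with risk $\alpha/(j(j+1))$.

**Corollary 2.** *Under A1–A3, these bands cover $f_*$ for all $n\ge3$ simultaneously with probability at least $1-\alpha$. Moreover, almost surely,*

$$\limsup_{n\to\infty}\ w_n^{-1}\max\{\|\bar L_n-f_*\|_\infty,\|\bar U_n-f_*\|_\infty\}\le2.$$

*Proof.* The risks sum to $\alpha$. This gives the coverage and, by the Borel–Cantelli lemma, almost sure coverage for all large $n$. The proof of Theorem 4 uses the risk only through $\ell_n=O(\ln n)$ and $\gamma_n=o(\ln n)$, which remain true here. Finally, $n_{j+1}/n_j\to1$. ∎

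## VI. Conclusions

We determined the asymptotically exact minimax radius of confidence bands for band-limited functions dominated by the input density. With noise, the worst case over densities is governed by the $\mathcal L^4$ point evaluation constant, while power-law tails lead to the $\mathcal L^2$ constant. One band attains both optima. It has finite-sample coverage and uses neither the input density nor the noise distribution beyond a variance bound. Knowing the density, and knowing that the noise is Gaussian, therefore gives no first-order gain in either case.

The optimality concerns the largest width over all inputs and is asymptotic. The remainder terms decay slowly, and we make no claim about performance at moderate sample sizes. Efficient computation of the envelopes, and exact constants for the spectral tubes of [1], are not addressed here.

## Appendix A: Proof of Lemma 1

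For $t>0$, let $\chi_t(x)\doteq\prod_j\operatorname{sinc}(t\eta_jx^{(j)})$, where $x^{(j)}$ is the $j$th coordinate. The function $u\,\chi_t(\cdot-x_0)$ has spectrum in $(1+t)\Omega$ and modulus $w$ at $x_0$. Window $V$ contains all $x$ with $\|x-x_0\|_\infty<R-1$. Using a dilation and $|\chi_t|\le1$, we get

$$\frac{w^p}{(1+t)^d\,\mathcal C_p}\le\int|u|^p\,|\chi_t(\cdot-x_0)|^p\le\int_V|u|^p+w^p\int_{\|x\|_\infty\ge R-1}\chi_t^2.$$

By (1), $|u|^p-u_Q^p\le4\bar\eta\delta w^p$ on $Q$. Since $\delta(2R)^d=2^d/R$,

$$w^{-p}\sum_{Q\subset V}\delta^du_Q^p\ge\frac1{(1+t)^d\,\mathcal C_p}-\int_{\|x\|_\infty\ge R-1}\chi_t^2-\frac{2^{d+2}\bar\eta}R.$$

The right side does not depend on $u$. It tends to $1/\mathcal C_p$ if we first let $R\to\infty$ and then $t\to0$. ∎

## Appendix B: Proof of Theorem 2

*Parameters.* For a small $\epsilon>0$, let $\varphi(x)\doteq\prod_j\operatorname{sinc}((1-\epsilon)\eta_jx^{(j)})$, so that $\|\varphi\|_2^2=(1-\epsilon)^{-d}/\mathcal C_2$. Put

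$$w\doteq\theta w_n^0,\qquad a\doteq\frac w{1-2\epsilon},\qquad M\doteq\Big\lfloor\frac{\varrho}{(1+\epsilon)^3a^2\|\varphi\|_2^2}\Big\rfloor.$$

Then $n/M\sim\vartheta\ln n$, where $\vartheta<1$ if $\epsilon$ is small enough. Consequently,

$$M(1-1/M)^n\to\infty. \tag{8}$$

Fix a large $n$. Let $t_j\doteq sje_1$ for $j\in[M]$, where $e_1$ is the first basis vector and the spacing $s$ will tend to infinity.

*Prior and density.* Take independent uniform signs $\xi_j$, and independent variables $\tau_{jl}$ uniform on $[-1,1]$. Define

$$P_j(x)\doteq\frac\epsilon n\sum_{l=1}^n\tau_{jl}\cos\frac{l\epsilon\eta_1x^{(1)}}n,\qquad f\doteq a\sum_{j=1}^M\big((\xi_j+P_j)\varphi\big)(\cdot-t_j).$$

Then $f\in\mathcal H$, $|P_j|\le\epsilon$, and $|f|\le F\doteq(1+\epsilon)a\sum_j|\varphi(\cdot-t_j)|$. With $h_0$ the standard Gaussian density, let

$$h^{(s)}\doteq(1-1/s)F^2/\|F\|_2^2+h_0/s.$$

As $s\to\infty$, the cross terms in $F^2$ tend to zero in $\mathcal L^1$. In particular, $\lim_s\|F\|_2^2\le\varrho/(1+\epsilon)$, so $f\in\mathcal F(h^{(s)})$ for large $s$ and all values of $(\xi,\tau)$.

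For large $s$ we also have $\xi_jf(t_j)>w$ for all $j$. If a band of radius at most $w$ covers $f$, its midpoint at $t_j$ has sign $\xi_j$. Thus $\Pi_n^0(h^{(s)},w)$ is at most the best probability of recovering $\xi$ under this prior.

*The limiting experiment.* Up to a total variation error that vanishes as $s\to\infty$, the inputs are $x_i=t_{J_i}+z_i$. Here $J_i$ is uniform on $[M]$, $z_i$ has density $\varphi^2/\|\varphi\|_2^2$, and all these variables are independent. Revealing $(J,z)$ can only help in recovering $\xi$.

Given $(\xi,J,z)$, the output vector is an affine function $A_s\tau+c_s$ of $\tau$. As $\varphi$ vanishes at infinity, this function converges to the affine function $A\tau+c$ with entries

$$a\big(\xi_{J_i}+P_{J_i}(z_i)\big)\varphi(z_i),\qquad i\in[n]. \tag{9}$$

Almost surely, $A$ has rank $n$. Indeed, $\varphi(z_i)\ne0$, and the determinant of $(\cos(l\epsilon\eta_1z_i^{(1)}/n))_{i,l}$ is a nonzero analytic function of $z$.

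Complete $A$ to an invertible matrix by adding rows, and add the same rows to $A_s$. The resulting images of $\tau$ are uniform on parallelepipeds that converge to a nondegenerate one. Hence the conditional law of the outputs converges in total variation to that of (9). By dominated convergence, so does the joint law with $(\xi,J,z)$.

*Conclusion.* The outputs (9) do not involve the signs of the $Y$ labels missing from $J_1,\dots,J_n$. The limiting recovery probability is therefore at most $\mathbb E\,2^{-Y}$. Choose $s=s(n)$ so large that the total variation errors sum to at most $1/n$, and let $h_n\doteq h^{(s(n))}$. Then

$$\Pi_n^0(h_n,w)\le\mathbb E\,2^{-Y}+1/n.$$

By (8), $\mathbb EY\to\infty$. The indicators of missing labels are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Hence $\mathbb E\,2^{-Y}\to0$. ∎

## Appendix C: Proof of Proposition 1

For a compact cube $S$, the restrictions of functions in $\mathcal H$ are dense in $C(S)$. Indeed, a measure on $S$ that annihilates $\mathcal H$ has an entire Fourier transform vanishing on $\Omega$, so it is zero.

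Take the square roots of a fine continuous partition of unity on a large cube, and approximate them uniformly there by $\varphi_1,\dots,\varphi_J\in\mathcal H$. The inputs are almost surely distinct. Hence, along a sequence of such choices,

$$\Big(\sum_j\varphi_j(x_i)\varphi_j(x_{i'})\Big)_{i,i'\in[n]}\to I_n\qquad\text{in probability}.$$

Consider the random function $f\doteq f_*+(\sigma/\sqrt2)\sum_jG_j\varphi_j\in\mathcal H$, with independent standard normal $G_j$, observed with noise variance $\sigma^2/2$. Let $I$ be the convex hull of the projection of $\mathcal E$ onto the first coordinate. By hypothesis, $f(x_1)\in I$ with probability at least $1-\beta$.

The joint law of the data and $f(x_1)$ converges in total variation to the one in which the variables $f(x_i)-f_*(x_i)$ are i.i.d. $\mathcal N(0,\sigma^2/2)$ and independent of the inputs. The coverage bound persists in this limit. There the data have exactly the law generated by $f_*$ with noise variance $\sigma^2$. Moreover, given the data, $f(x_1)$ is normal with variance $\sigma^2/4$, so its density is below $1/\sigma$.

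By the Cauchy–Schwarz inequality, $z_1^2\le\mathcal C_2\,z^{\mathrm T}K_{n_0}^{-1}z$. So, on the event in the proposition, $I$ has length at most $t\sigma$ and misses $f(x_1)$ with conditional probability at least $1-t$. That event therefore has probability at most $\beta/(1-t)$. ∎

## Appendix D: Proof of Lemma 2

By convexity, there are $g_1,g_2\in\mathcal D_n$ such that $u\doteq(g_1-g_2)/2$ has $\|u\|_\infty=w$. Let $x_0$, $V$ and $u_Q$ be as in Lemma 1. From (4) and $u^2\le(g_1^2+g_2^2)/2$, we obtain

$$u_Q\le s_Q\doteq\min\{b_Q,w\}. \tag{10}$$

Call a cell of $V$ *active* if $u_Q\ge w/m$. The other cells contribute at most $w^p/m$ to the sum in Lemma 1, so

$$\sum_{Q\text{ active}}\delta^du_Q^p\ge(1-o(1))\,w^p/\mathcal C_p,\qquad p\in\{2,4\}. \tag{11}$$

For an active cell, (10) gives $\sqrt{N_Q}+\sqrt{2\ell_n}\ge n^{1/4-o(1)}$. As $\ell_n=O(\ln n)$, it follows that

$$N_Q\ge(1-o(1))\,n\delta^db_Q^2/\varrho\ge n^{1/2-o(1)}. \tag{12}$$

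By (1), the cell containing $x_0$ has $u_Q\ge(1-\bar\eta\delta)w$. It is therefore active, and (10) and (12) prove the first two claims.

On an active cell, $u$ has constant sign. Also $\sigma^2\le v_Q\le n^{o(1)}$, because $N_Q\le n$, and so $u_Q/v_Q=n^{-1/4+o(1)}$. Hence there is $\lambda\in\Lambda$, with the sign of $u$ on $Q$, such that

$$1-1/R\le|\lambda|\,v_Q/u_Q\le1.$$

Use $\lambda$ in $Z_Q(g_2)$ and $-\lambda$ in $Z_Q(g_1)$. Since $\psi$ is odd, the outputs cancel:

$$Z_Q(g_1)+Z_Q(g_2)\ge\sum_{i:\,x_i\in Q}\big(2\lambda u(x_i)-\lambda^2v_Q\big)\ge(1-R^{-2})\,\frac{N_Qu_Q^2}{v_Q}. \tag{13}$$

The function $b\mapsto b^2/(\sigma^2+(b+\zeta\delta)^2)$ is increasing on $(0,\infty)$, and $w+\zeta\delta\to0$. Thus

$$\frac{b_Q^2}{v_Q}\ge\frac{s_Q^2}{\sigma^2+(s_Q+\zeta\delta)^2}\ge(1-o(1))\frac{s_Q^2}{\sigma^2}. \tag{14}$$

Insert (12) and (14) into (13), and sum over the active cells. Since all $Z_Q$ are nonnegative, (5) for $g_1$ and $g_2$ yields

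$$(1-o(1))\,\frac n{\varrho\sigma^2}\sum_{Q\text{ active}}\delta^du_Q^2s_Q^2\le2\ln r_V+2\gamma_n.$$

We have both $s_Q\ge u_Q$ and $s_Q\ge\underline b$. Apply (11) with $p=4$ and with $p=2$, respectively. As $\gamma_n=o(\ln n)$ and $\ln r_V=O(\ln n)$, this gives (6). ∎

## Appendix E: Proof of Lemma 3

Let $f_\xi\doteq\sum_j\xi_jg_j$ with independent uniform signs. By condition 1, $f_\xi\in\mathcal F(h)$. By condition 2, $\xi_jf_\xi(t_j)>w$. So a band of radius at most $w$ that covers $f_\xi$ recovers all the signs from its midpoints. It suffices to show that the best probability of recovering $\xi$ tends to zero.

Condition on the inputs. Outputs with $F(x_i)=0$ carry no information about $\xi$. For the others, we split the noise among the peaks, setting

$$y_{ij}\doteq\xi_jg_j(x_i)+\sigma\sqrt{|g_j(x_i)|/F(x_i)}\ \varepsilon_{ij},$$

with independent standard normal $\varepsilon_{ij}$. The sums $\sum_jy_{ij}$ have the same joint law with $\xi$ as the outputs. Revealing all the $y_{ij}$ can therefore only help.

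The problem now consists of $M$ independent Gaussian tests. The $j$th has optimal success probability $\Phi(\sqrt{D_j})$, where $\Phi$ is the standard normal distribution function and

$$D_j\doteq\sigma^{-2}\sum_i|g_j(x_i)|F(x_i).$$

The function $s\mapsto\Phi(-\sqrt s)$ is convex on $[0,\infty)$. By Jensen's inequality, the conditional recovery probability is at most

$$\prod_j\Phi\big(\sqrt{D_j}\big)\le\exp\big(-M\,\Phi(-\sqrt D)\big),\qquad D\doteq\frac1M\sum_jD_j=\frac{\sum_iF^2(x_i)}{M\sigma^2}.$$

We have $\mathbb ED=n\int F^2h/(M\sigma^2)$ and

$$\operatorname{Var}D\le\frac{\|F\|_\infty^2\,\mathbb ED}{M\sigma^2}\to0.$$

By condition 3, there is $\vartheta\in(0,1)$ such that $D\le2\vartheta\ln M$ with probability tending to one. Since $M\,\Phi(-\sqrt{2\vartheta\ln M})=M^{1-\vartheta+o(1)}\to\infty$, the claim follows. ∎

## Appendix F: Proof of Theorem 5

By the definition of $\mathcal C_4$ and translation invariance, there are $\varphi_l\in\mathcal H$ with

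$$\varphi_l(0)=\|\varphi_l\|_\infty=1,\qquad\|\varphi_l\|_4^4\to1/\mathcal C_4.$$

By repeating terms of the sequence, we may assume that $\|\varphi_l\|_2^2\le l$ for all $l\ge l_0$. For $l\ge l_0$, put

$$a_l\doteq e^{-\sqrt l},\qquad M_l\doteq\lfloor a_l^{-2}l^{-3}\rfloor,\qquad F_l\doteq a_l\sum_{j=1}^{M_l}|\varphi_l(\cdot-t_{lj})|.$$

We take $l_0$ so large that $M_l\ge1$ for $l\ge l_0$ and $\sum_{l\ge l_0}2l^{-2}<\varrho$.

The centers are chosen recursively in $l$. First place $t_{l1},\dots,t_{lM_l}$ so far apart that

$$\|F_l\|_\infty\le(1+1/l)a_l,\qquad\|F_l\|_p^p\le(1+1/l)M_la_l^p\|\varphi_l\|_p^p,\quad p\in\{2,4\}. \tag{15}$$

Then, with $h_0$ the standard Gaussian density, translate the whole group so far that

$$\int F_l^2h_0\le a_l^4,\qquad\int F_l^2F_{l'}^2\le2^{-l}a_l^4\quad\text{for }l_0\le l'<l. \tag{16}$$

Both steps are possible because $\varphi_l$ is bounded, square integrable, and vanishes at infinity.

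By (15), $\sum_l\|F_l\|_2^2<\varrho$. So there is $c\in(0,1]$ for which

$$h^\circ\doteq c\,h_0+\varrho^{-1}\sum_{l\ge l_0}F_l^2$$

is a probability density. It is positive, and it is continuous since the series converges uniformly. Clearly $F_l^2\le\varrho h^\circ$.

By (16),

$$\sum_{l'\ne l}\int F_l^2F_{l'}^2\le l2^{-l}a_l^4+\sum_{l'>l}2^{-l'}a_{l'}^4\le2a_l^4.$$

Hence, as $l\to\infty$,

$$\int F_l^2h^\circ\le a_l^4+\frac{\|F_l\|_4^4+2a_l^4}\varrho\le(1+o(1))\frac{M_la_l^4}{\mathcal C_4\varrho}. \tag{17}$$

Fix $\theta'\in(\theta,1)$. Since $a_{l+1}/a_l\to1$, we can choose $l=l(n)$ with $a_l\sim\theta'w_n$. Then $\ln M_l\sim\frac12\ln n$.

Apply Lemma 3 to the functions $a_l\varphi_l(\cdot-t_{lj})$, $j\in[M_l]$, with $w=\theta w_n$. Condition 1 was verified above. Condition 2 holds for large $n$, because its left side is at least $(1-1/l)a_l$ by (15). By (17), the limit superior in condition 3 is at most $\theta'^4<1$. ∎

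## Appendix G: Proof of Theorem 6

*Part (a).* We first show that, for a suitable constant $C$, with probability $1-O(n^{-2})$,

$$\big|\sqrt{N_Q}-\sqrt{n\mu(Q)}\big|\le C\sqrt{\ln n}\qquad\text{for all cells }Q. \tag{18}$$

The cells disjoint from the ball $\{|x|\le n^{3/(q-d)}\}$ have total mass $O(n^{-3})$. With probability $1-O(n^{-2})$ they are all empty, and then they satisfy (18).

The number of remaining cells is polynomial in $n$. For each of them, Bernstein's tail bound gives $|N_Q-n\mu(Q)|\le\sqrt{2n\mu(Q)t}+t$ with probability at least $1-2e^{-t}$. This implies $|\sqrt{N_Q}-\sqrt{n\mu(Q)}|\le3\sqrt t$. Taking $t$ to be a large multiple of $\ln n$ proves (18).

Assume (18), let $w\doteq\theta\tilde w_n$, and write $\bar h_Q\doteq\mu(Q)/\delta^d$. Uniformly in $Q$,

$$b_Q=\sqrt{\varrho\bar h_Q}+o(w). \tag{19}$$

Suppose that $\operatorname{rad}(B_n)>w$, and let $V$ be the window of Lemma 2. If $V$ meets $\{|x|\le\ln n\}$, then (7) gives $h_*\ge c(\ln n)^{-q}$ on $V$ for a constant $c>0$, and so $\underline b=w$ for large $n$.

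Otherwise $\sup_Vh_*/\inf_Vh_*=1+o(1)$, by (7) and $R=o(\ln n)$. Then (19) and $\max_{Q\subset V}b_Q\ge(1-o(1))w$ give $\underline b\ge(1-o(1))w$.

Every window counted by $r_V$ contains a cell with at least $N_V/m\ge n^{1/2-o(1)}$ inputs. By (18), this cell has $\bar h_Q\ge n^{-1/2-o(1)}$. By (7), it lies within distance $n^{1/(2q)+o(1)}$ of the origin. Since $m$ and $\delta^{-d}$ are $n^{o(1)}$, we get $r_V\le n^{d/(2q)+o(1)}$.

Now (6) gives $\theta^4(d/q)\ln n\le(d/q+o(1))\ln n$, which is false for large $n$.

*Part (b).* Fix a small $\epsilon>0$. Choose a Schwartz function $\varphi\in\mathcal H$ with

$$\varphi(0)=\|\varphi\|_\infty=1,\qquad\|\varphi\|_2^2\le(1+\epsilon)/\mathcal C_2.$$

It suffices to take as its Fourier transform a normalized smooth, even, nonnegative approximation of the indicator of $\Omega$, supported in $\Omega$.

Put $w\doteq\theta\tilde w_n$ and $a\doteq(1+\epsilon)w$, and define $T$ by

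$$\varrho c_*T^{-q}=(1+3\epsilon)^qa^2.$$

Let $t_1,\dots,t_M$ be the points of $(\ln n)\mathbb Z^d$ within distance $\epsilon T$ of $Te_1$. Then $\ln M\sim\frac d{2q}\ln n$, and $M\le T^d$ for large $n$.

Let $g_j\doteq a\varphi(\cdot-t_j)$ and $F\doteq\sum_j|g_j|$. The spacing tends to infinity, while $\varphi$ and $|\varphi|\star|\varphi(-\cdot)|$ decay rapidly. Therefore

$$\|F\|_\infty\le(1+o(1))a,\qquad\|F\|_2^2\le(1+o(1))Ma^2\|\varphi\|_2^2. \tag{20}$$

In particular, condition 2 of Lemma 3 holds for large $n$.

On the ball $S\doteq\{|x-Te_1|\le2\epsilon T\}$, assumption (7) gives

$$(1-o(1))\Big(\frac{1+3\epsilon}{1+2\epsilon}\Big)^qa^2\le\varrho h_*\le(1+o(1))\Big(\frac{1+3\epsilon}{1-2\epsilon}\Big)^qa^2. \tag{21}$$

By (20), $F^2\le\varrho h_*$ on $S$ for large $n$.

Outside $S$, we have $|x-t_j|\ge|x-Te_1|/2\ge c_\epsilon(T+|x|)$ for all $j$, with $c_\epsilon>0$. Rapid decay and $M\le T^d$ give

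$$F^2(x)\le C_\epsilon(T+|x|)^{-4q},\qquad x\notin S.$$

For large $n$ this is at most $\varrho h_*(x)$, since $h_*\ge c(1+|x|)^{-q}$ for some $c>0$. This proves condition 1. The same bound shows that $\int_{\mathbb R^d\setminus S}F^2h_*=O(T^{-4q})=O(a^8)$.

Combining this with (20) and (21), for large $n$,

$$\int F^2h_*\le(1+O(\epsilon))\,\frac{Ma^4}{\mathcal C_2\varrho}.$$

The limit superior in condition 3 is thus at most $(1+O(\epsilon))\theta^4$, which is below one for small $\epsilon$. Lemma 3 completes the proof. ∎
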